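# Zeroth-Order Non-Convex Optimization for Cooperative Multi-Agent Systems with Uncoordinated Diminishing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-point method for cooperative multi-agent optimization with delayed communication. Zheng, Javidi, and Touri showed that it reaches stationarity in mean square for every step size $t^{-\alpha}$, $0<\alpha<1$, and every smoothing radius $t^{-\beta}$, $\beta>0$. We ask whether each agent may choose its own exponent $\alpha_i$. The guarantee survives if and only if $\max_i\alpha_i<\max\{2\min_i\alpha_i,\ 3\min_i\alpha_i-2\beta\}$, and we determine the exact worst-case rate exponent for every choice of exponents. Thus schedules that work separately can fail together, and a slower decay of the radius raises the tolerable ratio of exponents from two towards three. The negative result builds a ratchet out of one-step delays. The positive result rests on a descent inequality for perturbed gradient flows of polynomials whose constant does not depend on the coefficients.

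## I. Introduction

In a cooperative multi-agent system, each agent controls one block of a decision vector and measures a cost that depends on all blocks. Wind farm control and distributed routing are typical examples [2]. Derivatives are often unavailable in such systems, and gradients are replaced by two-point estimators [3].

Tang, Ren, and Li [2] proposed a method in which agents exchange time-stamped difference quotients, and analyzed it with tuned constant parameters. Zheng, Javidi, and Touri [1] showed that any step size $t^{-\alpha}$ with $0<\alpha<1$ and any radius $t^{-\beta}$ with $\beta>0$ will do, so no problem constant has to be known. Both works use one step size for all agents. The radius is part of the joint measurement, but the step size is applied privately and appears in no message. It is therefore natural to ask whether the agents need to agree on it.

Uncoordinated constant step sizes are well studied in convex consensus optimization [4]. Different decay exponents lead to stochastic approximation on several time scales, whose classical theory assumes square-summable steps and attracting equilibria for the fast variables [5], [6]. For general non-convex costs, steps that are not square summable are treated in [7], [8], on one time scale and under coercivity and further regularity. To our knowledge, the admissible combinations of exponents have not been characterized.

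We give this characterization, with exact rate exponents, under the assumptions of [1] on the costs. The obstruction is that noise can carry a fast agent uphill while its own partial gradient tends to zero. A slow agent then descends forever at the fast agent's expense. Smoothing limits how fast such a climb can be, and we compute the limit.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and $\nabla^i$ for the gradient in block $i$. Norms are Euclidean. The Gaussian smoothing of $f$ is $f^u(x)=\mathbb E f(x+uz)$, $z\sim\mathcal N(0,I_d)$. Positive constants $c,C$ may change from line to line and never depend on time.

## II. Problem Formulation

There are $n\ge2$ agents. Agent $i$ controls $x^i\in\mathbb R^{d_i}$, and $x=(x^1,\dots,x^n)\in\mathbb R^d$. The common objective is to minimize
$$f(x)=\frac1n\sum_{j=1}^nf_j(x).$$
Agent $j$ observes only the exact value of $f_j$ at the joint action being played. Messages carry time stamps and may be delayed or lost.

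## III. The Main Results

The agents start from a deterministic $x(0)$. At time $t$, agent $i$ draws an independent $z^i(t)\sim\mathcal N(0,I_{d_i})$, and the agents play $x(t)\pm u(t)z(t)$. Agent $j$ broadcasts
$$D_j(t)=\frac{f_j(x(t)+u(t)z(t))-f_j(x(t)-u(t)z(t))}{2u(t)}.$$
Let $\tau^i_j(t)$ be the stamp of the newest quotient that $i$ has from $j$, with $\tau_i^i(t)=t$, and with value $-1$ if there is none. Agent $i$ updates
$$g^i(t)=\frac1n\sum_{j:\tau_j^i(t)\ge0}D_j(\tau^i_j(t))\,z^i(\tau^i_j(t)),\qquad x^i(t+1)=x^i(t)-\eta_i(t)g^i(t).$$
This is the algorithm of [1], except that $\eta_i$ depends on $i$.

### A. Analysis

**Assumption 1 (Objective functions).** Each $f_j$ is $G$-Lipschitz with $L$-Lipschitz gradient, and $f^*=\inf f>-\infty$.

**Assumption 2 (Communication delay).** The stamps are deterministic, and $0\le t-\tau^i_j(t)\le B$.

Our upper bound depends on the stamps only through $B$. It therefore also covers random delays that are independent of the perturbations.

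**Assumption 3 (Step sizes and radius).** We have $\eta_i(t)=\eta_{i,0}(t+1)^{-\alpha_i}$ and $u(t)=u_0(t+1)^{-\beta}$, where $\eta_{i,0},u_0,\beta>0$ and $0<\alpha_i<1$.

Put $\alpha=\min_i\alpha_i$, $\bar\alpha=\max_i\alpha_i$, and
$$\gamma=\max\{2\alpha,\ 3\alpha-2\beta\},\qquad \rho_i=\min\{1-\alpha_i,\ \gamma-\alpha_i,\ 2\beta\},\qquad\rho=\min_i\rho_i .$$
As in [1], performance is measured by
$$\mathcal A(T)=\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(x(t))\|^2 .$$

**Theorem 1.** *Under Assumptions 1–3, for every agent $i$ and every $\varepsilon>0$,*
$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla^if(x(t))\|^2=O(T^{-\rho_i+\varepsilon}).$$

**Theorem 2.** *Fix $n\ge2$, the dimensions $d_i$, and schedules satisfying Assumption 3. There are instances satisfying Assumptions 1–2 with $B=1$ as follows.*

1. *If $\bar\alpha\ge\gamma$, some instance has $\liminf_{t\to\infty}\mathbb E\|\nabla f(x(t))\|^2>0$.*
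2. *If $\bar\alpha<\gamma$, then for every $\varepsilon>0$ some instance has $\mathcal A(T)\ge cT^{-\rho-\varepsilon}$ for all large $T$.*

*Consequently, $\mathcal A(T)\to0$ on all instances if and only if $\bar\alpha<\gamma$, and the worst-case rate exponent is then exactly $\rho$.*

For equal exponents, $\rho=\min\{1-\alpha,\alpha,2\beta\}$. This is the upper bound obtained in the proof in [1], which Theorem 2 shows to be tight. For unequal exponents, the one-step descent inequality used in [1], [2] charges the full sum $\sum_t\max_i\eta_i(t)^2$, so it cannot go beyond $\bar\alpha<2\alpha$. Theorem 1 passes this limit whenever $\beta<\alpha/2$, and Theorem 2 shows that the limit is real otherwise. The constants in Theorem 1 depend on $d$ and are not explicit.

## IV. Examples

The following values are computed from the theorems.

| $\alpha$ | $\bar\alpha$ | $\beta$ | Worst-case exponent |
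|---|---|---|---|
| 0.5 | 0.5 | 0.25 | 0.5 |
| 0.4 | 0.51 | 0.5 | 0.29 |
| 0.4 | 0.8 | 0.5 | no convergence |
| 0.4 | 0.8 | 0.1 | 0.2 |
| 0.25 | 0.75 | any | no convergence |

The second row mixes the two step-size exponents used in the experiments of [1]. With this radius, they would separately give $0.4$ and $0.49$. The next two rows show a failure that is repaired by changing only the radius. In general, exponents in $[1/2,1)$ can be mixed freely, while a ratio of three or more is never safe.

## V. Proof of Main Results

We first prove a deterministic inequality for polynomials. We then apply it to Taylor polynomials of $f^u$ to obtain Theorem 1, and finally construct the instances of Theorem 2. Throughout,
$$b=\min\{\beta,\alpha/2\},\qquad\text{so that}\qquad\gamma=3\alpha-2b,\quad\rho_i=\min\{1-\alpha_i,\gamma-\alpha_i,2b\}.$$

### A. A descent inequality for polynomials

We use quantifier elimination, semialgebraic choice, and $C^1$ cell decomposition, uniformly in semialgebraic families [9]. A $C^1$ cell in $\mathbb R^{d+1}$ lies over a $C^1$ cell $S'\subset\mathbb R^d$. It is either the graph of a $C^1$ function on $S'$ or a band, which is open in $S'\times\mathbb R$. We also use the following result.

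**Finiteness principle** (Fefferman and Shvartsman [10, Theorem 1.1]). *Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits a $\lambda$-Lipschitz selection, then the whole space admits a $C_d\lambda$-Lipschitz selection.*

Lifting tangent vectors to Lipschitz vector fields is an idea from Lipschitz stratification [11]. Following descent stratum by stratum is familiar from nonsmooth optimization [12]. Transferring degree-dependent bounds to smooth functions through Taylor polynomials follows Yomdin [13].

**Lemma 1.** *Let $\phi$ range over a semialgebraic family of real functions on an interval of length at most one. Uniformly in the family, $\int|\phi'|\le C\sup|\phi|$, and $\{|\phi'|>\lambda|\phi|\}$ has measure at most $C\lambda^{-1/2}$ for $\lambda\ge1$.*

*Proof.* Apart from finitely many points, the domain splits into boundedly many intervals on which $\phi$ is $C^1$, monotone, and either zero or nowhere zero. This gives the first claim.

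The graph of $\phi$ lies in the zero set of a nonzero polynomial $\sum_l a_l(s)y^l$ of bounded degree. Discard the points within distance $\delta\le1$ of a complex root of a nonzero $a_l$. They have measure $O(\delta)$, and elsewhere $|a_l'/a_l|\le C/\delta$.

At a remaining point with $\phi\ne0$, the two largest terms $|a_l\phi^l|$ have bounded ratio. Hence $\log|\phi|$ is within $C$ of some $(\log|a_l|-\log|a_{l'}|)/(l'-l)$. On each of the boundedly many remaining intervals where $\phi\neq0$, the monotone function $\log|\phi|$ therefore has a range of measure at most $C/\delta$. So $\int|\phi'/\phi|\le C/\delta$ there. Apply Markov's inequality with $\delta=\lambda^{-1/2}$. ∎

For a polynomial $P$ on $\mathbb R^d$ and $\zeta\in\mathbb R^{d+1}$, let
$$\Omega(P,\zeta,r)=\{w:\|(w,P(w))-\zeta\|<r\}.$$
Fix a sequence $P_m$ of polynomials of bounded degree. Call $\upsilon\in\mathbb R^{d+1}$ *$\delta$-admissible at $\zeta$* if there are $r,\lambda>0$ such that, for infinitely many $m$, some $\lambda$-Lipschitz map $X:\Omega(P_m,\zeta,r)\to\mathbb R^d$ satisfies
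$$\big\|\big(X(w),\langle X(w),\nabla P_m(w)\rangle\big)-\upsilon\big\|\le\delta\quad\text{on its domain}.\tag{1}$$

**Lemma 2.** *For every uncountable $R\subset\mathbb R^{d+1}$, there are a $C^1$ cell $S$ and a non-isolated point $\zeta$ of $R\cap S$ such that every tangent vector of $S$ at $\zeta$ is $\delta$-admissible at $\zeta$ for all $\delta>0$.*

*Proof.* Choose a cell $S$ of least dimension $j$ containing uncountably many points of $R$. A semialgebraic set of smaller dimension then contains only countably many. Let $\Theta:U\to S$ be a semialgebraic $C^1$ diffeomorphism, with $U\subset\mathbb R^j$ open.

Fix $\xi\in\mathbb Q^j$ and a rational $\delta>0$. Let $E$ be the set of $y\in U$ for which $D\Theta(y)\xi$ is not $\delta$-admissible at $\Theta(y)$. It suffices to find a nonzero polynomial vanishing on $E$. Indeed, all the sets $\Theta(E)$ together then remove only countably many points of $R\cap S$. The remainder has a non-isolated point, and the vectors $D\Theta(y)\xi$ are dense in its tangent space.

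Let $E(P,r,\lambda)$ be the set of $y\in U$ for which there are witnesses $w_1,\dots,w_{2^d}\in\Omega(P,\Theta(y),r)$ on which no $\lambda$-Lipschitz $X$ satisfies (1), with $P$ in place of $P_m$ and $\upsilon=D\Theta(y)\xi$. These sets form a semialgebraic family. Condition (1) confines $X(w)$ to a compact convex set, and a point where that set is empty is itself a witness. So the finiteness principle shows that, for any $r,\lambda$, each $y\in E$ belongs to $E(P_m,r,\lambda)$ for all large $m$.

We claim that for each integer $i\ge1$ there are $r_i,\lambda_i$ such that no $E(P,r_i,\lambda_i)$ contains a segment $\{y+s\xi:0\le s\le1/i\}$. Along a segment in $E(P,r,\lambda)$, choose witnesses $w_l(s)$ semialgebraically in all parameters. Apply Lemma 1 to the coordinates of
$$\big(w_l(s),P(w_l(s))\big)-\Theta(y+s\xi)\qquad\text{and}\qquad w_l(s)-w_{l'}(s).$$
The first vectors have norm below $r$. Outside a set of $s$ of measure $C(r/\delta+\lambda^{-1/2})$, their derivatives therefore have norm at most $\delta$, and also $\|w_l'-w_{l'}'\|\le\lambda\|w_l-w_{l'}\|$. If this measure is less than $1/i$, then $X(w_l)=w_l'(s)$ contradicts the choice of witnesses at some $s$. This proves the claim.

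If $E\ne\emptyset$, let $y_1,y_2,\dots$ be dense in $E$. For each $i$, some $E(P_m,r_i,\lambda_i)$ contains $y_1,\dots,y_i$. By the claim, these points lie within $\|\xi\|/i$ of its boundary. That boundary lies in the zero set of a nonzero polynomial $q_i$ of bounded degree. Normalize the coefficient vectors of the $q_i$ and take a subsequential limit. The limit is nonzero and vanishes on $E$. ∎

The next lemma is the main tool. Its constant does not depend on the coefficients, which will let us rescale each agent's block by its own step size.

**Lemma 3.** *Let $\frac12<H<1$ and $a=2H-1$. Let $P$ be a polynomial of degree at most $k$ on $\mathbb R^d$, and let $w:[0,h]\to\mathbb R^d$ be Lipschitz. Suppose that*
$$M_t=w_t-w_0+\int_0^t\nabla P(w_s)\,ds$$
*satisfies $\|M_t-M_s\|\le\sigma|t-s|^H$, with $\sigma>0$. Then*
$$P(w_h)-P(w_0)+\frac{\|w_h-w_0\|^2}{4h}\le C(d,k,H)\,\sigma^2h^{a}.$$

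*Proof.* **Step 1: normalization.** Write $p_t=P(w_t)$ and
$$\Gamma(\Lambda)=\sup_{s<t}\left[\frac{p_t-p_s}{\Lambda^2(t-s)^a}+\left(\frac{\|w_t-w_s\|}{\Lambda(t-s)^H}\right)^{4/3}\right].$$
We show that $\Gamma(\Lambda)<1$ whenever $\Lambda\ge C_0\sigma$, for some $C_0=C_0(d,k,H)$. The lemma follows by taking $(s,t)=(0,h)$ and $\Lambda=\max\{C_0\sigma,\|w_h-w_0\|/(2h^H)\}$, since $2^{4/3}>2$.

Suppose no such $C_0$ exists. The bracket extends continuously by zero to $s=t$, and $\Gamma$ is continuous and tends to zero at infinity. So there are examples with $\Gamma(\Lambda)=1$ and $\sigma/\Lambda\to0$, in which the supremum is attained on an interval of some length $\ell>0$. Restrict to that interval and translate. Then divide time by $\ell$, space by $\Lambda\ell^H$, and $P$ by $\Lambda^2\ell^a$. This preserves the relation defining $M$.

We obtain polynomials $P_m$ and paths $w^m$ on $[0,1]$ with $w_0^m=0$, $p^m_0=0$, and Hölder constants $1\ge\sigma_m\to0$. Omitting $m$, they satisfy
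$$\frac{p_t-p_s}{(t-s)^a}+\left(\frac{\|w_t-w_s\|}{(t-s)^H}\right)^{4/3}\le1,\qquad\text{with equality at }(s,t)=(0,1).\tag{2}$$

Adding (2) over the two halves of $[0,1]$ and using convexity gives
$$p_1+2^{2(1-H)/3}\|w_1\|^{4/3}\le2.$$
Since $p_1=1-\|w_1\|^{4/3}$, both $w_1$ and $p_1$ are bounded. By (2), $p_1-1\le p_t\le1$, and then $\|w_t-w_s\|\le C|t-s|^{(3-2H)/4}$. Passing to a subsequence, $w^m\to w^\infty$ uniformly.

**Step 2: testing against Lipschitz fields.** Let $I=[s,t]$ have length $\ell$, and suppose that $p_s-p_t\le A\ell^a$. By (2), the oscillation of $p$ on $I$ is at most $(A+2)\ell^a$. Split $I$ into $N$ equal parts, and write the increments of $w$ as $\|\Delta_lw\|=\varrho_l(\ell/N)^H$. Summing (2) over the parts, and also using it on each part, gives
$$\sum_l\varrho_l^{4/3}\le(A+1)N,\qquad\max_l\varrho_l^{4/3}\le(A+3)N^a.$$
Hence
$$\sum_l\big(\|\Delta_lw\|^2+\|\Delta_lM\|^2\big)\le C_A\ell^{1+a}N^{-a/2}.$$

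Let $X$ be $\lambda$-Lipschitz on $w(I)$. The left Riemann sums of $\int_I\langle X(w),d(w-M)\rangle$ with $N$ and $2N$ parts differ by at most $C_A\lambda\ell^{1+a}N^{-a/2}$. Summing over dyadic $N$, as in Young integration, yields
$$\int_I\langle X(w),\nabla P(w)\rangle+\big\langle X(w_s),\,w_t-w_s-M_t+M_s\big\rangle\le C_A\lambda\ell^{1+a}.\tag{3}$$

**Step 3: first passage points.** Put $e=2w_1^\infty$, $\kappa=\|e\|^2/4+1/2$, and
$$\phi_m(t)=p^m_t+\langle e,w^m_t\rangle-\kappa t.$$
Then $\phi_m(0)=0$, and
$$\lim_m\phi_m(1)=\tfrac12+\|w_1^\infty\|^2-\|w_1^\infty\|^{4/3}\ge\tfrac12-\tfrac4{27}>\tfrac13.$$
For $\theta\in(0,\frac13)$, let $t_m(\theta)$ be the first time that $\phi_m=\theta$. By Helly's selection theorem, these increasing functions converge pointwise along a subsequence to some $t(\theta)$. Then $(w^m,p^m)$ at time $t_m(\theta)$ converges to a point $\zeta(\theta)$. For $\theta<\theta'$, the limiting increments satisfy
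$$\Delta p+\langle e,\Delta w\rangle=\kappa\,\Delta t+(\theta'-\theta).\tag{4}$$
Thus $\zeta$ is injective and $\Delta t\le C\|\Delta\zeta\|$. Also $\Delta t>0$, since otherwise $\Delta w=0$ and, by (2), $\Delta p\le0$.

Apply Lemma 2 to the present subsequence and the range of $\zeta$. It gives a cell $S$ over a cell $S'$, and distinct points $\zeta(\theta_j)\to\zeta(\theta)$ in $S$. Let $\Delta w_j,\Delta p_j,\ell_j$ be the increments of $w$, $p$, and time between the levels $\theta_j$ and $\theta$, taken forward in time. Along a subsequence,
$$\frac{(\Delta w_j,\ell_j)}{\|\Delta w_j\|+\ell_j}\to(v,v_0),\qquad\|v\|+v_0=1,$$
and $v$ is tangent to $S'$. If $S$ is a graph, let $v_1=\lim_j\Delta p_j/(\|\Delta w_j\|+\ell_j)$. If $S$ is a band, let $v_1=1$. In both cases $(v,v_1)$ is tangent to $S$, so it is $\delta$-admissible at $\zeta(\theta)$ for every $\delta$.

**Step 4: the contradiction.** On the interval $[s,t]$ between $t_m(\theta)$ and $t_m(\theta_j)$, we have $p_s-p_t\le\|e\|\|w_t-w_s\|$. By (2), the ratio $\varrho=\|w_t-w_s\|/(t-s)^H$ satisfies $\varrho^{4/3}\le1+\|e\|\varrho$. So Step 2 applies with $A$ independent of $j$ and $m$.

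Fix $\delta$ and the corresponding $r,\lambda$. For large $j$, and then large $m$, this piece of the path lies in $\Omega(P_m,\zeta(\theta),r)$, by equicontinuity and the oscillation bound. Insert the fields (1) into (3), and let $m\to\infty$ along the indices for which they exist:
$$v_1\ell_j+\langle v,\Delta w_j\rangle\le\delta(\ell_j+\|\Delta w_j\|)+C\lambda\ell_j^{1+a}.$$
Divide by $\ell_j+\|\Delta w_j\|$, and let $j\to\infty$ and then $\delta\to0$. We get $v_1v_0+\|v\|^2\le0$.

For a band this is impossible. For a graph it forces $v_0>0$, and (4) gives
$$\kappa v_0\le v_1+\langle e,v\rangle\le-\frac{\|v\|^2}{v_0}+\|e\|\|v\|\le\frac{\|e\|^2}4v_0.$$
This contradicts the definition of $\kappa$. ∎

### B. The upper bound

Fix a sufficiently small $\varepsilon>0$, and let $T$ be large. We first control the estimation error.

**Lemma 4.** *With probability at least $1-T^{-2}$, for all $T\le s<t\le2T$ we have $\|g(s)\|\le T^\varepsilon$ and*
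$$\Big\|\sum_{r=s}^{t-1}\big(g(r)-\nabla f^{u(r)}(x(r))\big)\Big\|\le T^\varepsilon\big(\sqrt{t-s}+T^{-\alpha}(t-s)\big).$$

*Proof.* By the Gaussian smoothing identity [3], the vectors
$$\xi_{ij}(r)=D_j(r)z^i(r)-\nabla^if_j^{u(r)}(x(r))$$
are martingale differences. Their moments of each order are bounded, since $|D_j|\le G\|z\|$. The sum $\sum_r\xi_{ij}(\tau_j^i(r))$ involves at most $t-s$ of them, with deterministic coefficients at most $B+1$. By Burkholder's inequality, its $L^p$ norm is $O(\sqrt{t-s})$ for each $p$.

Markov's inequality and a union bound give an event of the required probability on which all these sums are at most $T^{\varepsilon/2}\sqrt{t-s}$, and $\|g(r)\|\le T^{\varepsilon/2}$ for $T-B\le r\le2T$. The remaining error in each summand is at most
$$L\|x(r)-x(\tau^i_j(r))\|+L\sqrt d\,|u(r)-u(\tau^i_j(r))|=O(T^{\varepsilon/2-\alpha}).\qquad∎$$

**Lemma 5.** *Let $F(t)=\mathbb Ef^{u(t)}(x(t))$ and $E_T=T^{(1-\gamma)^++9\varepsilon}$. Then $F(2T)-F(T)\le CE_T$, and for each $i$,*
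$$F(2T)-F(T)+cT^{-\alpha_i}\sum_{t=T}^{2T-1}\mathbb E\|\nabla^if(x(t))\|^2\le C\big(E_T+T^{1-\alpha_i-2b}\big).$$

*Proof.* The change in $f^{u(t)}(x(t))$ over $[T,2T]$ has $L^2$ norm $O(T)$, and gradients are bounded. So the complement of the event in Lemma 4 contributes $O(1)$, and we work on that event. Set
$$\nu=\min\{2\alpha-2b,\tfrac23\},\qquad N=\lfloor T^{\nu-6\varepsilon}\rfloor,\qquad R=T^{-b-\varepsilon}.$$
Cut $[T,2T]$ into consecutive blocks. A block starting at $s$ ends at the first $t$ for which $t-s=N$, or $t=2T$, or $\|x(t)-x(s)\|\ge R$. In the last case, call it an *exit block*. There are at most $T/N+1$ other blocks. Single steps have length $O(T^{\varepsilon-\alpha})=o(R)$, so each block stays within $2R$ of $x(s)$.

On this ball there is a polynomial $P$, of degree bounded in terms of $\varepsilon$, with
$$|P-f^{u(s)}|\le T^{-\alpha},\qquad\|\nabla P-\nabla f^{u(s)}\|\le N^{-1/2}.\tag{5}$$
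If $b=\alpha/2$, take the affine Taylor polynomial at $x(s)$. Its errors are $O(R^2)$ and $O(R)$, and $N\le T^\alpha$. Otherwise $b=\beta$, and we take the Taylor polynomial of degree $k\ge2/\varepsilon$. Differentiating the Gaussian kernel gives $\|\nabla^{k+1}f^u\|\le Cu^{1-k}$, so both errors are $O(T^{-2})$.

Let $h=t-s$, interpolate $x$ linearly, and put $w^i_v=x^i(s+v)/\sqrt{\eta_i(s)}$ for $0\le v\le h$. Regard $P$ as a polynomial in $w$. With $r=s+\lfloor v\rfloor$, the perturbation in Lemma 3 satisfies
$$\dot M^i_v=\sqrt{\eta_i(s)}\Big[\nabla^iP(x(s+v))-\frac{\eta_i(r)}{\eta_i(s)}g^i(r)\Big].$$
The bracket differs from $\nabla^if^{u(r)}(x(r))-g^i(r)$ by
$$O\big(T^\varepsilon(N^{-1/2}+N/T+T^{-\alpha})\big)=O(T^\varepsilon N^{-1/2}),$$
because $N\le\min\{T^{2/3},T^{2\alpha}\}$. Lemma 4 now gives
$$\|M_v-M_{v'}\|\le CT^{\varepsilon-\alpha/2}\min\{|v-v'|,|v-v'|^{1/2}\}.$$
Apply Lemma 3 with $H=(1+\varepsilon)/2$ and use (5). With $Q=\|w_h-w_0\|^2/h$,
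$$f^{u(s)}(x(t))-f^{u(s)}(x(s))+Q/4\le CT^{3\varepsilon-\alpha}.\tag{6}$$

In an exit block, $Q\ge cR^2T^\alpha/N\ge cT^{4\varepsilon-\alpha}$, which absorbs the right side of (6). The changes of radius between blocks cost $O(1)$ in total, since $|f^u-f^{u'}|\le G\sqrt d\,|u-u'|$. Summing over blocks gives
$$f^{u(2T)}(x(2T))-f^{u(T)}(x(T))+\frac18\sum_{\text{blocks}}\big(Q+T^{3\varepsilon-\alpha}\big)\le C\big(1+T^{1-\alpha-\nu+9\varepsilon}\big)\le CE_T.\tag{7}$$
For the last inequality, either $\alpha+\nu=\gamma$, or $\nu=2/3$ and $\alpha>1/3$. This proves the first claim.

For any time $r$ in a block, $\nabla P$ differs from $\nabla f(x(r))$ by $O(T^{-b}+N^{-1/2})$ throughout the block. The definition of $M_h^i$ and the bound on $M_h$ therefore give
$$\eta_i(s)\,h\,\|\nabla^if(x(r))\|^2\le C\big(Q+T^{2\varepsilon-\alpha}+\eta_i(s)\,h\,T^{-2b}\big).$$
Average over $r$ in the block, sum over blocks, and use (7). ∎

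*Proof of Theorem 1.* Summing the first bound of Lemma 5 over powers of two gives $F(T)\le CE_T$ for such $T$. Since $F\ge f^*$, the second bound gives
$$\sum_{t=T}^{2T-1}\mathbb E\|\nabla^if(x(t))\|^2\le C\big(T^{\alpha_i}E_T+T^{1-2b}\big)\le CT^{1-\rho_i+9\varepsilon}.$$
Sum over powers of two again and rename $\varepsilon$. ∎

### C. The lower bound

Relabel the agents so that $\alpha_1=\alpha$ and $\alpha_2=\bar\alpha$. Let $y_1,y_2$ be the first coordinates of $x^1,x^2$, and let $z_1,z_2$ be their perturbations. All instances start at the origin. Two of the three terms in $\rho$ need no delay.

**Lemma 6.** *For each $\varepsilon>0$, some delay-free instance has $\mathcal A(T)\ge cT^{-(1-\bar\alpha)-\varepsilon}$ for large $T$. Another has $\mathcal A(T)\ge cT^{-2\beta}$ for large $T$.*

*Proof.* Take $f_j=\phi(y_2)$ for all $j$, and write $y=y_2$.

First let $\phi'(y)=-(1+|y|)^{-1-\varepsilon}$. Each increment of $y$ lies between $0$ and $\eta_2z_2^2(1+u_0|z_2|)^{1+\varepsilon}(1+y)^{-1-\varepsilon}$. Hence $\mathbb E(1+y)^{2+\varepsilon}$ grows by $O(\eta_2(t))$ per step and is $O(t^{1-\bar\alpha})$. Jensen's inequality gives $\mathbb E\phi'(y(t))^2\ge ct^{-(1-\bar\alpha)-\varepsilon}$.

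Next let $\phi'(y)=\min\{2y,1\}$ for $y\ge0$, and $\phi'(y)=\max\{y,-1\}$ for $y<0$. Put $e(t)=\mathbb E|\phi'(y(t))|$. We have $(\phi^u)'(0)\sim u/\sqrt{2\pi}$ and
$$\cos(y)(\phi^u)'(y)=(\phi^u)'(0)+O(|\phi'(y)|).$$
The estimator has second moment $O(e(t)+u(t)^2)$. Taylor's formula therefore gives, for large $t$,
$$\mathbb E\sin y(t+1)-\mathbb E\sin y(t)\le-\eta_2(t)\big(cu(t)-Ce(t)\big).$$
Let $\bar e$ be the average of $e$ on $[T/4,T]$. Sum between times in $[T/4,T/2]$ and $[3T/4,T]$ at which $e\le4\bar e$. Since $|\mathbb E\sin y(t)|\le e(t)$, we get $\bar e\ge cT^{-\beta}$. Jensen's inequality finishes the proof. ∎

The remaining term matters only when $\gamma<1$, which we now assume. The construction adapts the temperature ratchet of [14], with lost messages supplying the heat. Put $\mu=1-2\alpha+2b$, so that $2b\le\alpha<\mu<1$ and $\mu-\alpha=1-\gamma$.

*The ratchet.* Fix a Lipschitz, $1$-periodic function $\psi$ that is negative on $(0,\frac34)$, positive on $(\frac34,1)$, and has positive mean. Let $\Psi(s)=\operatorname{sgn}(s)\psi(|s|)$. We will choose large constants $J,K$, then $A$, and then an integer $m_0$. Define $s$, $k$, and $W$ by $s(0)=W(0)=0$ and
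$$k(y)=m_0+|s(y)|,\qquad s'(y)=\frac{k(y)^{b/\mu}}A,\qquad W'(y)=JA\,k(y)^{-(\alpha-b)/\mu}\,\Psi(s(y)).$$
Thus $k(y)$ counts the teeth of the ratchet. The function $W$ is even, $W'$ is Lipschitz because $2b\le\alpha$, and $|W'|\le1$ for large $m_0$. Moreover,
$$W(y)=JA^2\int_{m_0}^{k(y)}v^{-\alpha/\mu}\psi(v)\,dv\sim c\,k(y)^{1-\alpha/\mu}\qquad(|y|\to\infty).\tag{8}$$

*The costs.* If $\bar\alpha\ge\gamma$, let $p=0$. Otherwise define $p\in(0,1)$ by $\frac{2p}{1+p}(1-\bar\alpha)=\gamma-\bar\alpha$. Let $V(0)=0$ and $V'(y)=-(1+|y|)^{-p}$. For $\delta\in[0,1]$, set
$$\hat f=W(y_1)+\delta V(y_2),\qquad f_1=\hat f+nKA^{3/2}y_2,\qquad f_2=\hat f-nKA^{3/2}y_2,$$
and $f_j=\hat f$ for $j>2$. The average cost is $\hat f$. We will make it bounded below at the end.

*The delays.* For $m\ge m_0$, cycle $m$ starts at $T_m=2\lceil m^{1/\mu}/2\rceil$ and has length $N_m\sim\mu^{-1}m^{(1-\mu)/\mu}$. During its first $2\lfloor N_m/(2A)\rfloor$ steps, messages from agent 2 to agent 1 are lost at odd times, so that $\tau_2^1(t)=t-1$ at those times. All other delays are zero.

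**Lemma 7.** *Let $k_m=k(y_1(T_m))$. One can choose $J,K,A$ so that, for all large $m_0$ and all $\delta\in[0,1]$, the following hold conditionally on the past at time $T_m$, whenever $m/20\le k_m\le2m$.*

1. *$\mathbb E[k_{m+1}-k_m]\ge1/8$.*
2. *$\mathbb E[k_{m+1}-k_m]\le1/2$ if $k_m\ge3m/2$.*
3. *$\mathbb E\max_{T_m\le t\le T_{m+1}}|k(y_1(t))-k_m|^2\le C$, with $C$ independent of $m_0$ and $\delta$.*

*Proof.* In this proof, $O(\cdot)$ may depend on $J,K$ but not on $A$, and $o(1)$ refers to $m_0\to\infty$.

Let $\ell=Ak_m^{-b/\mu}$ and $r_0=s(y_1(T_m))$, and use the affine coordinate $r=r_0+(y_1-y_1(T_m))/\ell$. Since $\ell^2|s''|\le1/m_0$,
$$|s(y_1)-r|\le|r-r_0|^2/m_0.\tag{9}$$
The normalized force $\tilde\Psi(r)=(k_m/k(y_1))^{(\alpha-b)/\mu}\,\Psi(s(y_1))$ satisfies
$$|\tilde\Psi(r)|\le C(1+|r-r_0|),\qquad|\tilde\Psi(r)-\Psi(r)|\le C(1+|r-r_0|^2)/m_0.\tag{10}$$
Here we used (9), the bound $k\ge m_0$, and the fact that $k_m-k(y_1)\le|r-r_0|$.

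Let $\hat g(t)$ be the difference quotient of $\hat f$ multiplied by $z_1(t)$, and let $\xi=z_1z_2$. With $\tau=\tau_2^1(t)$, the estimator for $y_1$ is
$$\big(1-\tfrac1n\big)\hat g(t)+\tfrac1n\hat g(\tau)+KA^{3/2}\big(\xi(t)-\xi(\tau)\big).$$
It contributes three terms to the motion of $r$.

- **Kicks.** The last term gives independent centered kicks at the lossy steps. Their sum $Y$ has variance $\sigma^2\asymp K^2A^2\eta_1(T_m)^2N_m/\ell^2\asymp K^2$. The maximal partial sum is $O(1)$ in $L^4$.
- **Fluctuations.** Since $|\hat g|\le2(z_1^2+z_2^2)$, the centered parts of $\hat g$ have maximal partial sum $O(\eta_1(T_m)\sqrt{N_m}/\ell)=O(1/A)$ in $L^4$.
- **Drift.** The conditional means give $-\omega(t)$ times averages of $\tilde\Psi$ around $r(t)$ and $r(\tau)$, at Gaussian scale $u/\ell=O(1/A)$. Here $\omega(t)=J\eta_1(t)k_m^{(2b-\alpha)/\mu}=o(1)$. These weights sum to $O(1/A)$ over the lossy part of the cycle, and to some $S\asymp J$ over the rest.

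By the first bound in (10) and Gronwall's inequality, $\max_t|r(t)-r_0|=O(1)$ in $L^4$. With (9), this proves claim 3.

By the second bound in (10), replacing the Gaussian averages of $\tilde\Psi$ by values of $\Psi$ costs $O(1/A)+o(1)$ in $L^1$. Up to such an error, the lossy part moves $r_0$ to $r_0+Y$, and the rest of the cycle is an Euler scheme for $\dot r=-\Psi(r)$. Let $\varphi_S$ be the time-$S$ map of this equation, which has Lipschitz constant $O(1)$. Gronwall's inequality, (9), and the central limit theorem in Wasserstein distance give
$$\mathbb E[k_{m+1}-k_m]=\mathbb E|\varphi_S(r_0+\sigma Z)|-|r_0|+O(1/A)+o(1),\qquad Z\sim\mathcal N(0,1).$$

Write $|\varphi_S(r)|=|r|+\pi_S(|r|)$, where $\pi_S$ is $1$-periodic and $|\pi_S|\le1$. For each integer $j\ge0$, the flow attracts $(j,j+1)$ to $j+\frac34$. So the mean of $\pi_S$ tends to $\frac14$ as $S\to\infty$. The density of $|r_0+\sigma Z|$ has total variation at most $2/\sigma$, so $\mathbb E\pi_S(|r_0+\sigma Z|)$ is within $4/\sigma$ of that mean.

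Finally, $\mathbb E|r_0+\sigma Z|-|r_0|$ is nonnegative. It is $o(1)$ if $k_m\ge3m/2$, because then $|r_0|\ge m_0/2$. Choosing $J,K$, then $A$, and then $m_0$ large proves claims 1 and 2. ∎

*Proof of Theorem 2.* If $\gamma\ge1$, Lemma 6 suffices. Let $\gamma<1$. By Lemma 6, it is enough to find an instance with
$$\liminf_{t\to\infty}\ t^{(\gamma-\bar\alpha)^+}\,\mathbb E\|\nabla^2f(x(t))\|^2>0,\tag{11}$$
where $\nabla^2$ denotes the partial gradient of agent 2.

*The fast agent climbs.* For $\delta=0$, the run stays at the origin until $T_{m_0}$, because $W$ is even. By continuity, once $m_0$ is fixed, $k_{m_0}\le m_0+1$ with probability at least $0.9$ for all small $\delta$.

Stop $k_m$ when it first leaves $[m/20,2m]$, and let $\mathcal M_m$ be its martingale part. Apply claim 3 of Lemma 7 with the Hájek–Rényi and Chebyshev inequalities. Outside an event of probability $C\sum_{m\ge m_0}m^{-2}\le0.1$, both $|\mathcal M_m|$ and the maximum in claim 3 are at most $m/100$, for all cycles up to the stop. On the intersection of these good events,
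$$k_m\ge m_0+\frac{m-m_0}8-\frac m{100}\ge\frac m{10}.$$
If $k_m\ge3m/2$, let $m'<m$ be the last index with $k_{m'}<3m'/2$. Then
$$k_m\le\frac{3m'}2+\frac{m-m'}2+\frac{3m}{100}<2m.$$
So the stop never occurs, and $k(y_1(t))\ge m/20$ throughout cycle $m$. By (8), with probability at least $0.8$,
$$W(y_1(t))\ge c_1t^{1-\gamma}\quad\text{for all large }t,\tag{12}$$
where $c_1$ does not depend on $\delta$.

*The slow agent cannot keep up.* Agent 2 has no delays, so the drift of $y_2$ has size at most $C\eta_2(t)(1+|y_2|)^{-p}$. Its martingale part is almost surely $o(t^{(1-\bar\alpha)/2})$ by Kronecker's lemma, since $\sum_t\eta_2(t)^2t^{\bar\alpha-1}<\infty$.

Put $R_t=t^{(1-\bar\alpha)/(1+p)}$. Starting from the last time up to $t$ at which $|y_2|\le R_t$, we obtain
$$|y_2(t)|\le R_t+CR_t^{-p}t^{1-\bar\alpha}+o(R_t)\le CR_t$$
for large $t$. Hence, almost surely, for large $t$,
$$|V(y_2(t))|\le C_1t^{1-\gamma},\qquad V'(y_2(t))^2\ge c\,t^{-(\gamma-\bar\alpha)^+},\tag{13}$$
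with $C_1$ deterministic and independent of $\delta$. Fix a small positive $\delta<c_1/C_1$. On the event (12), $\hat f(x(t))\to+\infty$.

*Truncation.* Almost surely $u(t)z(t)\to0$. So there are a constant $C_0$ and an event of positive probability on which $\hat f>-C_0$ at every iterate and every queried point. Choose a smooth function $\chi$ that is bounded below, has bounded first and second derivatives, and is the identity on $[-C_0,\infty)$. Replace $\hat f$ by $f=\chi(\hat f)$ in all local costs.

Assumption 1 now holds. On the event just described, the run and its gradients are unchanged. Thus (13) and Fatou's lemma give (11). ∎

## VI. Conclusion

Agents running the two-point cooperative method may choose their diminishing step sizes separately exactly when $\bar\alpha<\max\{2\alpha,3\alpha-2\beta\}$. Inside this region, the worst-case rate exponent is $\min\{1-\bar\alpha,\gamma-\bar\alpha,2\beta\}$. Outside it, two active coordinates and one link with delay at most one suffice to destroy stationarity. We have not determined the threshold when the radii are also private, or when the trajectories are required to be bounded.
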